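# Depth Lower Bounds for $G$-invariant ReLU Networks with Arbitrary Linear Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Agrawal and Ostrowski enlarged the family of $G$-invariant ReLU architectures by passing from permutation representations to signed ones. Their $G$-DNNs multiply $n$ signs in logarithmic depth, and they left open whether a shallower equivariant network of subexponential width can do so. We prove depth lower bounds that hold for every linear representation of $G$ on the hidden activations, even if it is valid only on the data and permutes no neurons. For binary multiplication, the optimal depth at polynomial size is $\Theta(\log n/\log\log n)$, and for $G$-DNNs we determine the tradeoff between depth and the degree of the irreducible representations exactly. We then give a generalization of the problem, in input dimension $m$, that has a $G$-DNN with $O(m)$ neurons but requires $m^{1-\varepsilon}$ layers in every linearly equivariant ReLU network with at most $2^{m^{\eta}}$ neurons, where $\eta=\eta(\varepsilon)>0$. Unconstrained networks of polynomial size solve it in depth $O(\log m)$. The main tool is an inequality on the Boolean cube: if $p$ and $\operatorname{ReLU}(p)$ have at most $s\ge2$ Fourier coefficients each, then $\deg\operatorname{ReLU}(p)\le O(\log^3 s)\deg p$.

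## 1. Introduction

The usual way to make a ReLU network invariant under a finite group $G$ is to let $G$ permute its neurons. Agrawal and Ostrowski (2023) showed that there are other ways. In their densely connected $G$-DNNs, the preactivations transform by signed permutations, and skip connections absorb the linear terms created by the sign changes. The activations then transform by a block-triangular representation that depends on the weights.

Their exact example is the product of $n$ signs, which is invariant under any even number of sign flips. They compute it with $\log_2 n$ hidden layers. Two questions are left open. A footnote to the example reports that no shallower equivariant architecture without exponentially wide layers could be found. The conclusion asks whether there are ways of enforcing invariance beyond $G$-DNNs.

In this paper, we bound how much depth any extension based on linear representations can save. We assume only that $G$ acts linearly on the vector of all inputs and hidden activations, and only on the data set. This is also the kind of equivariance that is measured in trained networks (Lenc and Vedaldi, 2015; Bökman and Kahl, 2023). An action that passes through ReLU on a whole vector space must permute and rescale the neurons (Godfrey et al., 2022), and identifiability leads to similar conclusions (Shahverdi et al., 2026). Without such hypotheses, the action need not permute the neurons at all (Ex. 1).

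The closest lower bounds in the literature do assume a permutation action. Rossman (2019) proved a size bound of $2^{d(n^{1/d}-1)}$ for depth-$(d+1)$ AND/OR formulas for parity that are fixed by even sign flips. He and Rossman (2022) obtained such bounds for majority gates and for products in any finite simple group. Grohe et al. (2023) used layered expanders to force many rounds of the Weisfeiler–Leman algorithm, even in high dimension. Dawar et al. (2026) study depth hierarchies for symmetric algebraic circuits. In all of these works, the group permutes a set of gates or tuples, and the arguments rest on the orbits being small. Without symmetry, recent lower bounds for deep ReLU networks concern either real inputs (Safran, 2026) or exact computation of real outputs (Krishnan and Mossel, 2026).

In our setting, a network with $n$ neurons can have orbits of size $2^{n-1}$. We therefore replace the size of an orbit by the dimension of its span. On the Boolean cube, small dimension implies Fourier sparsity, and we prove that ReLU cannot raise the degree of a function by much while keeping it sparse (Thm. 2). The proof adapts the recent solution of the rational degree problem by Kothari et al. (2026). To our knowledge, the resulting depth bounds are the first for equivariant ReLU networks with arbitrary linear hidden representations.

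Section 2 defines the class of networks and states the degree inequality. Section 3.1 settles the question about binary multiplication (Thms. 3–4). Section 3.2 shows that the required depth can be nearly linear in the input dimension (Thm. 5). Section 4 lists what remains open. All proofs are in the appendices.

## 2. Linear representations in hidden layers

### 2.1 Preliminaries

Let $G$ be a finite group of $m\times m$ orthogonal matrices, and let $\mathcal X\subset\mathbb R^m$ be a finite $G$-stable data set. We write $\mathrm{PZ}(n)$ for the group of signed permutation matrices and $[n]=\{1,\dots,n\}$. Logarithms have base $2$.

A *ReLU network* has $L$ hidden layers and all skip connections. The preactivation $p$ of a neuron is an affine function of the input and of the activations in earlier layers. Its activation is $\operatorname{ReLU}(p)$. The output $f$ is an affine function of the input and all activations. Weights are arbitrary real numbers.

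A *signed perm-rep* of degree $n$ is a homomorphism $G\to\mathrm{PZ}(n)$. It is an *irrep* if it is transitive on the coordinate axes. An irrep has *type 1* if a signed change of basis makes it an ordinary perm-rep, in which case we use that basis. Otherwise it has *type 2*.

We use $G$-DNNs in the reparameterized form of Agrawal and Ostrowski (2023, Sec. 3.2):

$$h^{(1)}=x,\qquad q^{(i)}=V^{(i)}h^{(i)},\qquad h^{(i+1)}=\begin{bmatrix}\operatorname{ReLU}(q^{(i)}+b^{(i)})-\tfrac12q^{(i)}\\ h^{(i)}\end{bmatrix}.$$

Layer $i$ carries a signed perm-rep $\rho^{(i)}$ that fixes $b^{(i)}$. Let $\pi^{(i)}$ be the perm-rep obtained by dropping its signs. The matrix $V^{(i)}$ must intertwine $\operatorname{diag}(\pi^{(i-1)}(g),\dots,\pi^{(1)}(g),g)$ with $\rho^{(i)}(g)$, and the output is an invariant affine function of $h^{(L+1)}$. We call the entries of $h^{(i)}$ *latent features*. The preactivations $p^{(i)}=q^{(i)}+b^{(i)}$ satisfy

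$$p^{(i)}(gx)=\rho^{(i)}(g)\,p^{(i)}(x).\tag{1}$$

Every $\varphi:\{\pm1\}^n\to\mathbb R$ is a unique linear combination of the monomials $\chi_S(y)=\prod_{i\in S}y_i$. Its *spectrum* $\operatorname{spec}\varphi$ is the family of sets $S$ with nonzero coefficient, and its *sparsity* is $\operatorname{spar}\varphi=|\operatorname{spec}\varphi|$. For $I\subseteq[n]$, let

$$\deg_I\varphi=\max\{|S\cap I|:S\in\operatorname{spec}\varphi\},$$

with $\deg_I0=0$ and $\deg=\deg_{[n]}$. Fixing variables increases neither sparsity nor degree.

### 2.2 Orbit dimension

**Definition 1.** For $\varphi:\mathcal X\to\mathbb R$, let $\dim_G\varphi$ be the dimension of the span of the translates $\varphi\circ g$, $g\in G$. A network has *orbit dimension at most $D$* if every hidden neuron satisfies $\dim_Gp\le D$ and $\dim_G\operatorname{ReLU}(p)\le D$ on $\mathcal X$.

The definition does not restrict the width. It covers two cases of interest.

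First, let $\Phi(x)$ list the input and all $N$ hidden activations. We call the network *linearly equivariant* if there are matrices $\psi(g)$ such that $\Phi(gx)=\psi(g)\Phi(x)$ for all $g\in G$ and $x\in\mathcal X$. This includes layerwise equivariance under any representations. The constant function and the entries of $\Phi$ then span a $G$-stable space containing all preactivations, so the orbit dimension is at most $m+N+1$.

Second, by Eq. (1), a $G$-DNN whose irreps have degree at most $2^k$ has orbit dimension at most $2^{k+1}$, however many channels it uses.

Linear equivariance allows neurons that no small $G$-DNN can contain.

**Example 1.** Let $\mathcal X=\{\pm1\}^n$, and let $G$ be the group of even sign flips. Let $A$ be an invertible $n\times n$ matrix with no zero entries and with $A_{j1}>\sum_{i>1}|A_{ji}|$ for all $j$. On $\mathcal X$, the layer $u(y)=\operatorname{ReLU}(Ay)$ equals $\frac12(1+y_1)Ay$. Hence

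$$u(gy)=\begin{cases}AgA^{-1}u(y),&\text{if }g_{11}=1,\\ Agy-AgA^{-1}u(y),&\text{if }g_{11}=-1.\end{cases}$$

The layer is linearly equivariant and has $n$ neurons, yet each preactivation has $2^{n-1}$ distinct translates.

### 2.3 Central inequality

In general, ReLU can turn a linear function on the cube into one of full degree. Our first theorem says that such a jump forces a large spectrum.

**Theorem 2.** *Let $\ell\ge1$ be an integer, and let $p:\{\pm1\}^n\to\mathbb R$. If $p$ and $\operatorname{ReLU}(p)$ both have sparsity at most $2^{\ell-1}$, then for every $I\subseteq[n]$,*

$$\deg_I\operatorname{ReLU}(p)\le23\,\ell^3\deg_Ip.$$

The proof builds a shallow decision tree such that $p$ does not change sign on any leaf. Its outline is that of Kothari et al. (2026), who apply Markov's inequality at a maximizer of $|p|$, form a certificate from disjoint sensitive blocks as in Nisan (1991), and query it.

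Their bounds depend on the degrees of the polynomials that vanish on either side of the sign change. Here those degrees are what we want to bound. We use sparsity instead, both to limit the size of the blocks and to measure progress; the latter idea comes from Tsang et al. (2013). We also use sparsity to reduce the dependence on $\deg p$ from quadratic to linear. This matters because the inequality is applied once per layer: a quadratic bound would give only about $\log\log n$ layers in Thm. 3.

In the rest of the main text, $D\ge4$ bounds the orbit dimension, and

$$\ell=\lceil\log D\rceil+2.\tag{2}$$

## 3. Depth of $G$-invariant networks

### 3.1 Binary multiplication

Let $n\ge2$ and $\mathcal X=\{\pm1\}^n$, and let $G$ be the group of even sign flips. The target is $\chi(y)=y_1\cdots y_n$. Agrawal and Ostrowski (2023, Sec. 4.2) encode each sign by a one-hot pair. The results below hold for either encoding, because $y$ is an equivariant linear function of the one-hot vector, which in turn is affine in $y$. Expectations are uniform on $\mathcal X$.

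**Theorem 3.** *Let $f$ be a ReLU network with $L$ hidden layers and orbit dimension at most $D$. If $n>(23\ell^3)^L$, then $\mathbb E[f\chi]=0$. In particular, nonzero correlation with $\chi$ requires*

$$L\ge\frac{\log n}{\log(23\ell^3)}\qquad\text{and}\qquad D\ge2^{\frac13n^{1/(3L)}-3}.$$

If $\mathbb E[f\chi]=0$, then Jensen's inequality shows that the binary cross-entropy of the logit $f$ is at least $\ln2$. A network that is too shallow thus does no better in this loss than the constant zero, whatever its weights.

For $G$-DNNs, we can find the exact threshold.

**Theorem 4.** *Let $k,L\ge1$, and put $a=2\lceil k/2\rceil$ and $b=2\lceil(k+1)/2\rceil$. Consider $G$-DNNs with at most $L$ hidden layers whose irreps have degree at most $2^k$.*

*(a) If $n>a^{L-1}b$, then every such network $f$ has $\mathbb E[f\chi]=0$.*

*(b) If $n\le a^{L-1}b$, then some such network with at most $2^{k+1}n$ neurons equals $\chi$ on $\mathcal X$.*

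*(c) If only type 1 irreps are allowed, then (a) and (b) hold with $a=k$ and $b=k+1$.*

The order of magnitude in Thm. 4 agrees with the formula bounds of Rossman (2019) and He and Rossman (2022), and the proof of (a) uses a similar dimension count. What is new is the exact value, which measures the contribution of signs. For odd $k$, signs raise the fan-in from $k$ to $k+1$ in every layer but the last. For even $k$, they help only in the last layer. For $k=1$, the threshold is $n=2^L$, so the network of Agrawal and Ostrowski has optimal depth among those with irreps of degree at most $2$.

With $k=\lceil\log n\rceil$ and $n\ge4$, Thm. 4 (b) gives a $G$-DNN with at most $4n^2$ neurons and $\lceil\log n/\log\log n\rceil$ hidden layers. So a shallower architecture of polynomial size does exist. By Thm. 3, no linearly equivariant network of polynomial size reduces this depth by more than a factor $3+o(1)$. More generally, the optimal depth at orbit dimension $D$ is $\Theta(1+\log n/\log\log D)$.

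### 3.2 Iterated multiplication

Binary multiplication passes a single sign along a chain. We now pass $W$ signs at a time. Let $T\ge2$. An input consists of vectors $x^{(1)},x^{(T+1)}\in\mathbb R^W$ and arrays $x^{(t)}\in\mathbb R^{[W]\times[W]^5}$ for $2\le t\le T$, so $m=(T-1)W^6+2W$. Define

$$z^{(1)}=x^{(1)},\qquad z^{(t)}_i=\sum_{j\in[W]^5}x^{(t)}_{i,j}\,z^{(t-1)}_{j_1}\cdots z^{(t-1)}_{j_5},\qquad F(x)=\langle x^{(T+1)},z^{(T)}\rangle.\tag{3}$$

The group $G=\mathrm{PZ}(W)^T$ acts by $g_1$ on $x^{(1)}$, by $g_t\otimes g_{t-1}^{\otimes5}$ on $x^{(t)}$, and by $g_T$ on $x^{(T+1)}$. Then $z^{(t)}$ transforms by $g_t$, and $F$ is invariant.

Let $\mathcal X$ be the set of inputs in which $x^{(1)}\in\{\pm1\}^W$, while $x^{(T+1)}$ and every row $x^{(t)}_{i,\cdot}$ are signed standard basis vectors. This set is $G$-stable, and all $z^{(t)}_i$ and $F$ take values in $\{\pm1\}$ on it. For $W=1$, we recover the problem and the group of Sec. 3.1 with $n=T+1$.

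**Theorem 5.** *For the function $F$ in Eq. (3), the following hold.*

*(a) A $G$-DNN with $T$ hidden layers and at most $32m$ neurons equals $F$ on $\mathcal X$.*

*(b) Suppose $\ell^4\le10^{-9}W$. Every ReLU network $f$ of orbit dimension at most $D$ with $fF>0$ on $\mathcal X$ has*

$$L\ge\frac{T}{4\log\ell+7}-1.$$

*(c) If $\log D\ge25\log^2(2W)$, then a $G$-DNN of orbit dimension at most $D$ with $O(1+T/\log\log D)$ hidden layers equals $F$ on $\mathcal X$.*

*(d) An unconstrained ReLU network of size polynomial in $m$ with $O(\log T)$ hidden layers equals $F$ on $\mathcal X$.*

When both (b) and (c) apply, the optimal depth is $\Theta(1+T/\log\log D)$, and $G$-DNNs again attain it. In this range, dividing the depth by a factor $s$ costs an orbit dimension doubly exponential in $s$. Taking $T$ to be a large power of $W$ gives the following.

**Corollary 6.** *For every $\varepsilon\in(0,1)$, there is $\eta>0$ such that, for infinitely many $m$, some $G$-invariant classification problem in $\mathbb R^m$ has the following properties:*

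1. *A $G$-DNN with $O(m)$ neurons solves it.*
2. *An unconstrained ReLU network of polynomial size and depth $O(\log m)$ solves it.*
3. *Every linearly equivariant ReLU network with at most $2^{m^\eta}$ neurons that solves it has at least $m^{1-\varepsilon}$ hidden layers.*

The hard inputs wire consecutive levels by an expander, an idea we take from the layered XOR systems of Grohe et al. (2023). In place of their pebble game, we alternate two estimates. Theorem 2 limits the growth of degree within each level during one network layer. Expansion and the bound on orbit dimension then cancel this growth on all but $O(\log\ell)$ of the levels still under control.

### 3.3 Additional remarks

**Other units.** The proof of Thm. 2 also applies to the threshold function $\mathbf 1[p>0]$. Multiplying two features at most doubles $\deg_I$. Theorems 3 and 5 (b) therefore hold, with the same proofs, for networks that mix ReLU, threshold, and two-input product units, provided the bound on orbit dimension is imposed on every unit.

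**The activation matters.** The single neuron $\cos(\frac\pi2\sum_i(1-y_i))$ equals $\chi$ and has orbit dimension at most $n+1$. So Thm. 3 cannot follow from an argument that ignores the activation function, as the proof of Thm. 4 (c) does.

**Preactivations alone do not suffice.** One hidden layer of neurons $\operatorname{ReLU}(\sum_iy_i-j)$ computes $\chi$, and its preactivations have $\dim_G\le n+1$. The condition on activations in Definition 1 thus cannot be dropped.

## 4. Conclusion

We have determined, up to constant factors, the depth that linearly equivariant ReLU networks need for binary multiplication and, in a wide range of orbit dimensions, for its iterated form. In both problems, signed perm-reps already attain the optimal order. In the second, equivariance raises the depth of polynomial-size networks from logarithmic to nearly linear.

Two questions remain. First, at a fixed depth $L$, the least orbit dimension for binary multiplication lies between $2^{\Omega(n^{1/(3L)})}$ and $2^{O(n^{1/L})}$. We have closed this gap only for $G$-DNNs. Replacing $\ell^3$ by $O(\ell)$ in Thm. 2 would close it in general. Second, our proofs need exact equivariance on the data, and we do not know how much error they can tolerate.

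## Appendix A. Linear representations in hidden layers

For $x\in\{\pm1\}^n$ and $B\subseteq[n]$, let $x^B$ be $x$ with the coordinates in $B$ negated. We use the classical inequality of Markov: if a real polynomial $Q$ of degree at most $d$ satisfies $|Q|\le1$ on $[-1,1]$, then $|Q'|\le d^2$ on $[-1,1]$. In this appendix, $\ell\ge1$ is any integer.

### A.1 Disjoint blocks

**Lemma 7.** *Let $p\ne0$ have degree at most $\delta$ and sparsity at most $2^\ell$, and let $x$ maximize $|p|$. If $B_1,\dots,B_r$ are disjoint and $p(x^{B_j})p(x)\le0$ for all $j$, then $r\le11\delta\ell$.*

**Proof.** For $z\in\{\pm1\}^r$, let $B(z)$ be the union of the $B_j$ with $z_j=-1$, and put $q(z)=p(x^{B(z)})/p(x)$. A monomial $\chi_S$ becomes, up to sign, the product of those $z_j$ for which $|S\cap B_j|$ is odd. Hence $\deg q\le\delta$ and $\operatorname{spar}q\le2^\ell$. Moreover, $|q|\le1$, $q(\vec1)=1$, and $q(\vec1^{\{j\}})\le0$ for every $j$.

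For $J\subseteq[r]$, let $Q(t)$ be the multilinear extension of $q$ evaluated at $z_j=t$ for $j\in J$ and $z_j=1$ otherwise. Then $\deg Q\le\deg_Jq$. For $t\in[-1,1]$, the value $Q(t)$ is an average of values of $q$, so $|Q(t)|\le1$. Also,

$$Q'(1)=\sum_{j\in J}\frac{1-q(\vec1^{\{j\}})}2\ge\frac{|J|}2.$$

Markov's inequality gives

$$|J|\le2(\deg_Jq)^2.\tag{4}$$

Taking $J=[r]$ gives $r\le2\delta^2$, which is the bound of Kothari et al. (2026, Lemma 2). If also $r\le2\ell^2$, then $r\le2\delta\ell$ and we are done.

Otherwise, let $J$ be a uniformly random subset of $[r]$ of size $\tau=2\ell^2+1$. By Eq. (4), every such $J$ contains $\ell+1$ elements of some $S\in\operatorname{spec}q$. A union bound and the inequality $\tau\le2\ell(\ell+1)$ give

$$1\le2^\ell\binom{\delta}{\ell+1}\Big(\frac\tau r\Big)^{\ell+1}\le2^\ell\Big(\frac{e\delta\tau}{(\ell+1)r}\Big)^{\ell+1}\le\Big(\frac{4e\delta\ell}{r}\Big)^{\ell+1}.$$

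Thus $r\le4e\delta\ell\le11\delta\ell$. ∎

### A.2 Central inequality

**Lemma 8.** *Let $p,u,v:\{\pm1\}^n\to\mathbb R$ have sparsity at most $2^\ell$, and let $\deg p\le\delta$. Suppose $u=0$ wherever $p\le0$, and $v=0$ wherever $p>0$. Then there is a decision tree of depth at most $22\delta\ell^3$, querying single coordinates, such that $u$ or $v$ vanishes identically on each leaf.*

**Proof.** The tree works in rounds. The hypotheses pass to subcubes, so in each round we regard $p,u,v$ as functions on the current subcube. If $u\equiv0$ or $v\equiv0$, we stop.

Otherwise $p\not\equiv0$. Let $x$ maximize $|p|$. Put $w=v$ if $p(x)>0$, and $w=u$ if $p(x)<0$. Then $w(x)=0$, and $p(y)p(x)\le0$ whenever $w(y)\ne0$.

Call $B$ a *block* if it is inclusion-minimal subject to $w(x^B)\ne0$. Blocks are nonempty. If we fix the coordinates outside a block $B$ according to $x$, then $w$ is nonzero at exactly one of the remaining points. Such a function has sparsity $2^{|B|}$, so $|B|\le\ell$.

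Let $H$ be the union of a maximal family of disjoint blocks. By Lemma 7, $|H|\le11\delta\ell^2$. The function $w$ vanishes on the subcube $\{y:y_H=x_H\}$, since otherwise there would be a block disjoint from $H$. The round consists of querying all coordinates in $H$.

To measure progress, write

$$w(y)=\sum_{R\cap H=\emptyset}c_R(y_H)\,\chi_R(y).$$

Every $c_R$ vanishes at $x_H$. A single monomial has no zeros, so every nonzero $c_R$ has at least two terms. Hence at most $\frac12\operatorname{spar}w$ of the $c_R$ are nonzero. Whatever the answers to the queries, the sparsity of $w$ is at least halved.

The product $\operatorname{spar}u\cdot\operatorname{spar}v$ is at most $2^{2\ell}$ initially. It is at least $2$ at the start of any round that makes queries, and each such round at least halves it. So there are at most $2\ell$ such rounds. ∎

**Proof of Thm. 2.** First let $I=[n]$ and $\delta=\deg p$. Put $u=\operatorname{ReLU}(p)$ and $v=\operatorname{ReLU}(-p)=u-p$. Then $\operatorname{spar}v\le2^\ell$, so Lemma 8 applies. On each leaf, $u$ equals $0$ or $p$. Thus $u$ is $p$ times a sum of leaf indicators, each of degree at most $22\delta\ell^3$. It follows that $\deg u\le23\delta\ell^3$.

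For general $I$, the number $\deg_I\varphi$ is the largest degree of a function obtained from $\varphi$ by fixing all coordinates outside $I$. Apply the first case to each such restriction. ∎

For threshold units, take $u=\mathbf 1[p>0]$ and $v=1-u$. Then $u$ is itself a sum of leaf indicators.

## Appendix B. Depth of $G$-invariant networks

From here on, $\ell$ is given by Eq. (2), so $2D\le2^{\ell-1}$.

### B.1 Characters and product gadgets

Let $Z\le G$ be a group of sign flips, and let $\varphi:\mathcal X\to\mathbb R$. For a character $\alpha:Z\to\{\pm1\}$, define

$$\varphi_\alpha(x)=\frac1{|Z|}\sum_{s\in Z}\alpha(s)\varphi(sx).\tag{5}$$

These components sum to $\varphi$, lie in the span of its translates, and satisfy $\varphi_\alpha(sx)=\alpha(s)\varphi_\alpha(x)$. Nonzero functions that transform by distinct characters are linearly independent. So at most $\dim_G\varphi$ characters occur in that span.

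All our $G$-DNNs are built from two gadgets. For $\epsilon\in\{\pm1\}^r$, write $\operatorname{sgn}\epsilon=\epsilon_1\cdots\epsilon_r$.

**Lemma 9.** *Let $r\ge2$, and define*

$$M_r(z)=\sum_{\epsilon}\operatorname{sgn}\epsilon\,\big[\operatorname{ReLU}(\epsilon\cdot z-r+1)-\tfrac12\epsilon\cdot z\big].$$

*For even $r$, also define*

$$M'_r(z)=\frac1{c_r}\sum_{\epsilon:\,\epsilon_1=1}\operatorname{sgn}\epsilon\,|\epsilon\cdot z|,\qquad c_r=\frac12\sum_{j=0}^r(-1)^j\binom rj|r-2j|.$$

*Then $c_r\ne0$, and both functions equal $z_1\cdots z_r$ on $\{0,\pm1\}^r$.*

**Proof.** The second difference of $j\mapsto|r-2j|$ equals $4$ at one integer and $0$ at all others. Since $2c_r$ is the $r$th difference, $c_r=\pm2\binom{r-2}{r/2-1}\ne0$.

For even $r$, the summand of $M'_r$ is unchanged under $\epsilon\mapsto-\epsilon$, so we may regard its sum as running over pairs $\{\epsilon,-\epsilon\}$. Reindexing then shows that both functions are odd in every argument. It remains to evaluate them at $\vec1$. We have $M'_r(\vec1)=1$ by the choice of $c_r$. In $M_r(\vec1)$, the linear terms cancel because $r\ge2$, and only $\epsilon=\vec1$ has a positive ReLU argument, namely $1$. ∎

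Since $|q|=2(\operatorname{ReLU}(q)-q/2)$, each gadget is a linear function of the latent features of one layer. A sign change $z\mapsto(s_1z_1,\dots,s_rz_r)$ permutes the $2^r$ preactivations of $M_r$. It acts by a signed permutation on the $2^{r-1}$ preactivations of $M'_r$, which have zero bias. In both cases, the underlying permutation multiplies the vector of readout coefficients by $\operatorname{sgn}s$. Therefore, if the arguments are equivariant linear functions of earlier latent features, the gadgets satisfy the weight constraints of a $G$-DNN, and their outputs are again such functions.

### B.2 Binary multiplication

**Proof of Thm. 3.** Take $Z=G$ in Eq. (5). Two monomials $\chi_S$ and $\chi_{S'}$ transform by the same character of $G$ only if $S'=S$ or $S'=[n]\setminus S$. Thus $\dim_G\varphi\le D$ implies $\operatorname{spar}\varphi\le2D\le2^{\ell-1}$, and Thm. 2 applies to every neuron.

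The inputs have degree $1$, and affine combinations do not increase degree. By induction on the layers, $\deg f\le(23\ell^3)^L$. If this is less than $n$, then $f$ is orthogonal to $\chi$. The displayed bounds follow using $23^{1/3}<3$ and $\log D>\ell-3$. ∎

**Proof of Thm. 4.** We identify subsets of $[n]$ with vectors in $\mathbb F_2^n$.

**(a)** We show by induction that the activations in layer $i$ have degree at most $a^i$. Let $p\ne0$ be a preactivation in layer $i\le L$, so that $\deg p\le a^{i-1}$.

By Eq. (1), there is a subgroup $H\le G$ of index at most $2^k$ and a character $\sigma$ of $H$ with $p(hy)=\sigma(h)p(y)$ for all $h\in H$. The space

$$H^\perp=\{S:\chi_S(h)=1\text{ for all }h\in H\}$$

has dimension at most $k+1$ and contains $[n]$. Every $\chi_S$ with $S\in\operatorname{spec}p$ restricts to $\sigma$ on $H$. So the space $U$ of sums of an even number of members of $\operatorname{spec}p$ lies in $H^\perp$.

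Suppose a sign vector $s$ satisfies $\chi_S(s)=1$ for all $S\in U$. Then it multiplies all monomials of $p$ by the same sign, so it fixes $|p|$. It follows that $\operatorname{spec}|p|\subseteq U$.

Let $r=\dim U$. Choose $S_0,\dots,S_r\in\operatorname{spec}p$ such that the sums $S_0+S_j$, $j\ge1$, form a basis of $U$. Every member of $U$ is a sum of an even number of these $r+1$ sets. Hence

$$|S|\le2\lceil r/2\rceil\,a^{i-1}\qquad\text{for all }S\in U.\tag{6}$$

Since $r\le k+1$, the right side is at most $ba^{L-1}<n$. Therefore $[n]\notin U$, so $U\ne H^\perp$ and $r\le k$. Now Eq. (6) gives $\deg|p|\le a^i$. The same bound holds for $\operatorname{ReLU}(p)=(p+|p|)/2$, which completes the induction. Finally, $\deg f\le a^L\le a^{L-1}b<n$.

**(b)** Choose a rooted tree with $n$ leaves and height at most $L$ in which the root has between $2$ and $b$ children, and every other internal node has between $2$ and $a$. It is obtained by pruning the complete tree with these fan-ins and contracting nodes with one child.

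Label the leaves $y_1,\dots,y_n$. At a node with $r$ children, multiply their values using $M'_r$ if $r$ is even and $M_r$ if $r$ is odd. Place the gadget in the layer given by the height of the node. By Sec. B.1, this is a $G$-DNN that equals $\chi$ on $\mathcal X$.

At a node other than the root, $r\le k+1$ if $r$ is even, and $r\le k$ if $r$ is odd. So its gadget has at most $2^k$ neurons. At the root, $r\le k+2$ if $r$ is even, and $r\le k+1$ if $r$ is odd. So its gadget has at most $2^{k+1}$ neurons. The group acts on the arguments of the root by even sign changes, and hence these neurons split into two equal $G$-stable sets according to $\operatorname{sgn}\epsilon$. All irreps thus have degree at most $2^k$. There are fewer than $n$ internal nodes, which gives the size bound.

**(c)** For type 1 irreps, $\sigma$ is trivial, so $\operatorname{spec}p\subseteq H^\perp$. In the proof of (a), let $U$ be the span of $\operatorname{spec}p$. Every function of $p$ has its spectrum in $U$, and Eq. (6) becomes $|S|\le ra^{i-1}$. The rest of that proof applies with $a=k$ and $b=k+1$. In the proof of (b), use $M_r$ at every node. ∎

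### B.3 Iterated multiplication

For a map $\nu:[W]\to[W]^5$ and a set $A\subseteq[W]$, let $\partial A$ be the set of indices that occur an odd number of times among the $5|A|$ entries of the tuples $\nu(i)$, $i\in A$. Let $\gamma=10^{-7}$. The next lemma is the standard random construction of an expander.

**Lemma 10.** *There is a map $\nu$ such that $|\partial A|\ge2|A|$ whenever $|A|\le\gamma W$.*

**Proof.** Choose all entries independently and uniformly. Fix $A$ of size $j$, where $1\le j\le\gamma W$, and reveal its $5j$ entries in turn. Each entry repeats an earlier one with conditional probability at most $5j/W$. If there are at most $3j/2$ repeats, then at least $2j$ indices occur exactly once. So the probability that some $A$ fails is at most

$$\sum_{1\le j\le\gamma W}\Big(\frac{eW}j\Big)^j2^{5j}\Big(\frac{5j}W\Big)^{3j/2}\le\sum_{j\ge1}\big(32e\,5^{3/2}\sqrt\gamma\big)^j<\sum_{j\ge1}3^{-j}<1.\qquad∎$$

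Fix such a map $\nu$. We define a Boolean cube $\mathcal Y\subseteq\mathcal X$ with coordinates $y_*$ and $y_{t,i}$, for $t\in[T]$ and $i\in[W]$, by setting

$$x^{(1)}_i=y_{1,i},\qquad x^{(t)}_{i,\nu(i)}=y_{t,i}\quad(2\le t\le T),\qquad x^{(T+1)}_1=y_*,$$

and all other entries to zero. For a set $S$ of these coordinates, let $S_t\subseteq[W]$ be its part in level $t$. Spectra below refer to restrictions to $\mathcal Y$.

The subgroup $Z\le G$ of diagonal matrices preserves $\mathcal Y$. An element $s=(s_{t,i})$ of $Z$ multiplies $\chi_S$ by $\prod_t\prod_{i\in\alpha_t(S)}s_{t,i}$, where

$$\alpha_t(S)=S_t\,\triangle\,\partial S_{t+1}\quad(t<T),\qquad\alpha_T(S)=\begin{cases}S_T\,\triangle\,\{1\},&\text{if }*\in S,\\S_T,&\text{otherwise.}\end{cases}\tag{7}$$

We identify a character of $Z$ with the corresponding tuple of subsets $(\alpha_1,\dots,\alpha_T)$.

**Lemma 11.** *Let $\varphi:\mathcal X\to\mathbb R$ satisfy $\dim_G\varphi\le D$. Then $\operatorname{spar}(\varphi|_{\mathcal Y})\le2D$, and every $S\in\operatorname{spec}(\varphi|_{\mathcal Y})$ satisfies*

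$$\binom{W}{|\alpha_t(S)|}\le D\qquad\text{for all }t\in[T].$$

**Proof.** On $\mathcal Y$, the component $\varphi_\alpha$ in Eq. (5) is the sum of the Fourier terms of $\varphi$ with $\alpha(S)=\alpha$. Given $\alpha$ and whether $*\in S$, Eq. (7) determines $S_T,S_{T-1},\dots,S_1$ in turn. So each component contributes at most two terms, and at most $D$ components are nonzero.

If $S$ is in the spectrum, then $\varphi_{\alpha(S)}\ne0$. Compose this function with the permutation matrices in the $t$th factor of $G$. The results are nonzero and lie in the span of the translates of $\varphi$. They transform by characters whose $t$th parts range over all subsets of size $|\alpha_t(S)|$. At most $D$ characters occur in that span, which proves the inequality. ∎

**Proof of Thm. 5.**

**(a)** For $t=2,\dots,T$, use one layer to compute

$$z_i^{(t)}=\sum_jM'_6\big(x^{(t)}_{i,j},z^{(t-1)}_{j_1},\dots,z^{(t-1)}_{j_5}\big).$$

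Use a last layer to compute $\sum_iM'_2(x_i^{(T+1)},z_i^{(T)})$. By Lemma 9, this equals $F$ on $\mathcal X$. There are $32(T-1)W^6+2W\le32m$ neurons.

Suppose inductively that the computed $z^{(t-1)}$ is an equivariant linear function of the latent features and transforms by $g_{t-1}$. Then $G$ permutes the argument lists indexed by $(i,j)$, up to signs. In the product of the six signs of a list, each sign from $g_{t-1}$ occurs twice, and only the sign from $g_t$ remains. By Sec. B.1, the layer satisfies the $G$-DNN constraints, and $z^{(t)}$ transforms by $g_t$. In the last layer, the two signs cancel, so the output is invariant.

**(b)** Put $K=23\ell^3(\ell+1)$ and $h=\lceil\log K\rceil$. Then $K\le46\ell^4\le\gamma W$ and $h\le4\log\ell+7$.

We claim that every $S$ in the spectrum of an input coordinate, or of an activation in the first $i$ hidden layers, satisfies

$$|S_t|\le\ell+1\qquad\text{whenever }1+ih\le t\le T.\tag{8}$$

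For $i=0$, this holds because each input coordinate is zero or a single variable on $\mathcal Y$.

Assume the claim for $i$, and put $j=1+ih$. We may assume $j\le T$. Let $p$ be a preactivation in layer $i+1$, and let $S\in\operatorname{spec}\operatorname{ReLU}(p)$. The spectrum of $p$ satisfies Eq. (8). By Lemma 11, we can apply Thm. 2 with $I$ equal to level $t$. This gives

$$|S_t|\le K\qquad\text{for }j\le t\le T.$$

For $j\le t<T$, it follows that $|\alpha_t(S)|\le6K\le W/2$. Since $\binom Wr\ge2^r$ for $r\le W/2$, Lemma 11 improves this to $|\alpha_t(S)|\le\ell$. Now Lemma 10 and Eq. (7) give

$$2|S_{t+1}|\le|\partial S_{t+1}|\le|S_t|+\ell.$$

Equivalently, $|S_{t+1}|-\ell\le\frac12(|S_t|-\ell)$. So $|S_t|-\ell\le2^{-(t-j)}K\le1$ for $t\ge j+h$. This proves the claim for $i+1$.

The spectrum of $f$ therefore satisfies Eq. (8) with $i=L$. On $\mathcal Y$, unrolling Eq. (3) gives $F=\chi_{S^\circ}$, where $*\in S^\circ$, $S^\circ_T=\{1\}$, and $S^\circ_t=\partial S^\circ_{t+1}$ for $t<T$. Since $fF>0$ on $\mathcal Y$, we have $S^\circ\in\operatorname{spec}f$.

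Suppose $T\ge1+(L+1)h$. Then $|S^\circ_t|\le\ell+1\le\gamma W$ for all $t\ge T-h$. Applying Lemma 10 a total of $h$ times gives

$$|S^\circ_{T-h}|\ge2^h\ge K>\ell+1,$$

a contradiction. Hence $T\le(L+1)h$, as claimed.

**(c)** Let $s=\lfloor\log_5\sqrt{\log D}\rfloor$, which is at least $1$. Expand $s$ consecutive steps of Eq. (3). The terms are indexed by the labelings, with labels in $[W]$, of the complete $5$-ary tree of height $s$. This tree has $R\le2\cdot5^s$ nodes. The root label is the output coordinate, each internal node contributes an input entry, and each leaf contributes an entry of the preceding vector $z^{(t)}$.

Compute every term by $M_R$, all in one layer. The group permutes the argument lists up to signs, and the sign attached to each label other than the root occurs twice. As in (a), we obtain a valid $G$-DNN layer. It has $(2W)^R$ neurons, which $G$ permutes, and

$$R\log(2W)\le2\sqrt{\log D}\,\log(2W)\le\log D.$$

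Use $\lceil(T-1)/s\rceil$ such layers, the last of which may cover fewer steps. Finish with the final layer from (a), whose orbit dimension is at most $4W\le D$. The total depth is $O(1+T/\log\log D)$.

**(d)** Write signs additively, as elements of $\mathbb F_2$. On $\mathcal X$, each step of Eq. (3), including the initial vector and the final inner product, is then an affine map over $\mathbb F_2$. Its coefficients, viewed as numbers in $\{0,1\}$, are linear functions of the entries of $\operatorname{ReLU}(x)$ and $\operatorname{ReLU}(-x)$.

Two such maps can be composed by one layer of conjunctions and one layer of parities. A conjunction is $\operatorname{ReLU}(u+v-1)$. A parity of at most $W+1$ bits is a piecewise linear function of their sum, so it takes $O(W)$ neurons. Composing the $T+1$ maps along a balanced binary tree gives the required network. ∎

**Proof of Cor. 6.** Fix an integer $\kappa>6/\varepsilon$. Let $T=W^\kappa$ and $\eta=1/(5\kappa+30)$, and let $W$ be large. Properties 1 and 2 are Thm. 5 (a) and (d).

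We have $m\le W^{\kappa+6}$, so $m^\eta\le W^{1/5}$ and $m^{1-\varepsilon}\le W^{\kappa-6\varepsilon}$. A linearly equivariant network with at most $2^{m^\eta}$ neurons has orbit dimension at most $D=2^{m^\eta}+m+1$. Then $\ell=O(W^{1/5})$, so Thm. 5 (b) applies for large $W$. It gives $L=\Omega(W^\kappa/\log W)$, which exceeds $m^{1-\varepsilon}$ for large $W$. ∎
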